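# The Exact Minimax Error of Robust Transformation Synchronization on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately piecewise-constant transformations on a weighted graph can be recovered from inputs with noise of size $\epsilon$ and arbitrary outliers. Suppose that outliers and cluster boundaries carry less than a fraction $\alpha\le 1/2$ of every cut. We prove that the best worst-case error per vertex in $\mathbb R^d$ is exactly
$$\epsilon\sqrt{\frac{\ell d}{(\ell-1)(d+1)}},\qquad \ell=\min\{\lfloor 1/\alpha\rfloor,\ d+1\}.$$
Beyond $1/2$ it is infinite. In fixed dimension, the optimal constant can be approached arbitrarily closely with $O(n^2)$ minimum cuts. The recovery theorem of Huang, Yang, Vouga and Huang needs a stronger hypothesis, and its bound always exceeds $3\epsilon$. Under that same hypothesis, our estimator has error at most $1.18\epsilon$.

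## 1 Introduction

We give an optimal recovery theorem for synchronizing local transformations over a graph. The problem comes from Huang, Yang, Vouga and Huang [1], who match a scan of a human body to a template by attaching a rigid transformation, encoded in $\mathbb R^{12}$, to each point. The true transformations are constant on unknown rigid parts. Some initial estimates are within $\epsilon$ of the truth, and the others are arbitrary.

Theorem 1 of [1] states that truncated iteratively reweighted least squares (IRLS) has error at most $c_1\epsilon$ at every vertex, under a matrix-norm condition. As we show, that condition forces $c_1>3$. It also excludes even a single outlier when all vertices have equal weight.

Our key idea is to ask, for each ball in transformation space, which regions of the graph can be explained by the inputs in that ball. There is a unique largest such region, and minimum cuts find it. The balls that explain a given vertex overlap so strongly that a slight inflation gives them a common point, which is our estimate. The resulting error is less than $\sqrt2$ times the noise level, all the way to the breakdown threshold. It depends neither on the size of the graph nor on any separation between clusters. A recursive construction on trees shows that no estimator has a better constant, at any corruption level or in any dimension.

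## 2 Related Work

We group earlier work by the type of guarantee it provides.

**Reweighted least squares.** Truncation at a geometrically decreasing threshold is analyzed in [2, 1]. Peng, Kümmerle and Vidal [3] prove global linear convergence of a smoothed IRLS for robust regression. These are guarantees for particular algorithms, whereas we optimize over all estimators.

**Network lasso and total variation.** Jung et al. [4] and, for vectors, Tran et al. [5] give flow conditions for the accuracy of network lasso. Our cut condition is of the same family. Their bounds control total variation by the summed noise, so one gross outlier makes them uninformative.

The closest pointwise result is the min-max formula of Chatterjee and Ghoshal [6, Theorem 1.6], for scalar signals and equal edge weights. With absolute loss, and the true cluster as the outer set, it gives error $\epsilon$ under our condition with $\alpha=1/2$. The scalar and noiseless cases of our upper bound are thus essentially known. Applied to each coordinate, it gives $\sqrt d\,\epsilon$. We replace $\sqrt d$ by the optimal constant.

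**Robust aggregation.** For a single unknown vector, majority selection gives error $3\epsilon$ [7, 8], and the geometric median gives $(1-\alpha)\epsilon/\sqrt{1-2\alpha}$ [9]. The Helly threshold $1/(d+1)$ is familiar from Byzantine consensus [10]. Cambus et al. [11] obtain a factor below $\sqrt2$ by a min-max rule over candidate enclosing balls. Milentijević and Schmid [12] prove a dimension-free ball inflation theorem.

Our selection step uses the same idea. We claim no novelty for the geometric Lemma 3, an unequal-radii form of Henk's extension of Jung's theorem [13]; see also [12, 14]. What is new is the construction of a suitable family of balls at each vertex of a graph with unknown clusters, and the matching lower bound.

**Graph pruning.** Our supported sets are a cut version of Morris's cohesive sets [15]. Their computation is modeled on expander trimming [16], and our local variant borrows the height-gap argument of push-relabel methods [17].

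## 3 Approach

Section 3.1 sets up the problem. Sections 3.2 and 3.3 define the estimator, and Section 3.4 states the main theorem. Section 3.5 gives an implementation by local updates.

### 3.1 Problem Statement and Approach Overview

**Problem statement.** We are given a set $V$ of $n$ vertices, vertex weights $w_i>0$, symmetric edge weights $w_{ij}\ge0$, and inputs $v_i^{in}\in\mathbb R^d$. The goal is to estimate the true vector $v_i^{gt}$ at every vertex. In [1], $d=12$. We write $B(z,r)$ for the closed Euclidean ball, and set
$$w(S)=\sum_{i\in S}w_i,\qquad w(S,T)=\sum_{i\in S,\,j\in T}w_{ij},\qquad \operatorname{cap}(S)=w(S)+w(S,V\setminus S).$$

**Approach overview.** The estimator has one parameter, an integer $m\ge2$. It is not told $\epsilon$ or the number of clusters. A support module computes, for each vertex and candidate value, the smallest noise level that makes the candidate plausible. A selection module then finds one point close to all candidates.

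### 3.2 Support Module

For $A\subseteq V$ and $S\subseteq C\subseteq V$, define
$$\operatorname{leak}_{A,C}(S)=w(S\setminus A)+w(S,V\setminus C).$$
This is the part of $\operatorname{cap}(S)$ that is corrupted if $C$ is a cluster and only the inputs in $A$ are good. For real $\mu\ge2$, we say that $C$ is *$\mu$-supported by $A$* if
$$\mu\operatorname{leak}_{A,C}(S)<\operatorname{cap}(S)\qquad\text{for all }\emptyset\ne S\subseteq C. \tag{1}$$

Given $A$, the module starts from $C=V$ and finds the largest minimizer, over all $S\subseteq C$, of
$$\Phi_C(S)=\operatorname{cap}(S)-m\operatorname{leak}_{A,C}(S). \tag{2}$$
Since $\Phi_C$ is a cut function plus an additive term, this takes one minimum cut. If the minimizer is empty, the module stops. Otherwise it deletes the minimizer from $C$ and repeats.

By Lemma 1, the output $\operatorname{core}(A)$ is the largest set $m$-supported by $A$. In particular, it is monotone in $A$, with $\operatorname{core}(\emptyset)=\emptyset$ and $\operatorname{core}(V)=V$.

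### 3.3 Selection Module

Let $A(z,r)=\{j:v_j^{in}\in B(z,r)\}$, and put
$$r_i(z)=\min\{r\ge0:\ i\in\operatorname{core}(A(z,r))\}. \tag{3}$$
With $\ell=\min\{m,d+1\}$, define
$$\kappa_{m,d}=\sqrt{\frac{\ell d}{(\ell-1)(d+1)}}\in[1,\sqrt2).$$
The estimate at vertex $i$ is any point
$$v_i^\star\in\bigcap_{z\in\mathbb R^d}B\big(z,\ \kappa_{m,d}\,r_i(z)\big). \tag{4}$$

### 3.4 Robust Recovery Condition

**Noise model.** As in [1], $V$ is partitioned into connected clusters $V_k$, and $v^{gt}$ is constant on each. Each cluster splits into good vertices $V_k^G$, where $\|v_i^{in}-v_i^{gt}\|\le\epsilon$, and outliers $V_k^B$, whose inputs are arbitrary. The *corruption ratios* are
$$\beta_k=\max_{\emptyset\ne S\subseteq V_k}\frac{w(S\cap V_k^B)+w(S,V\setminus V_k)}{\operatorname{cap}(S)},\qquad \beta=\max_k\beta_k .$$

**Theorem 1.** *Let $d\ge1$, $0<\alpha\le1/2$ and $m=\lfloor1/\alpha\rfloor$.*

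*(i) The intersection (4) is never empty. In every cluster with $\beta_k<1/m$,*
$$\|v_i^\star-v_i^{gt}\|\le\kappa_{m,d}\,\epsilon\qquad\text{for all } i\in V_k .$$

*(ii) There is a weighted tree on which every estimator has expected error at least $\kappa_{m,d}\,\epsilon$ at the root, for some instance with $\beta<\alpha$. The estimator may be randomized and may know $\epsilon$ and $\alpha$. If $\beta=1/2$ is allowed, no finite error bound is possible, even for $\epsilon=0$.*

*(iii) For $0<\eta<1$, the guarantee in (i) with constant $\kappa_{m,d}+7\eta$ is attained using $O_d(\eta^{-2d}n^2)$ minimum cuts and $n$ convex feasibility problems of size independent of $n$. The constant $3$ is attained using $2n^2$ minimum cuts in any dimension.*

*Proof:* See Section B of the supplemental material. $\square$

Hence the minimax error over all graphs and instances with $\beta<\alpha$ is exactly $\kappa_{m,d}\,\epsilon$. Part (i) is also local: it assumes nothing about the other clusters, and $\epsilon$ can be the noise level of $V_k$ alone.

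Like the analysis in [1], Theorem 1 treats transformations as arbitrary vectors. If they are constrained to be rigid, the intrinsic dimension takes over.

**Corollary 1.** *Require inputs, true values and estimates to lie in $SE(3)\subset\mathbb R^{12}$, with the induced distance. Among deterministic estimators that know $\epsilon$, the minimax error over instances with $\beta<\alpha$ is $(\kappa_{m,6}+o(1))\epsilon$ as $\epsilon\to0$.*

### 3.5 Propagation Module

The minimum cuts can be replaced by reweighted neighbor updates followed by truncation, similar to the operations that [1] unrolls into a network. Fix $A$ and a real $\mu>m$. Let $\phi(t)=\max\{-1,\min\{1,t\}\}$ and $D_i=w_i+\sum_jw_{ij}$. For $i\in C$, put
$$F_i^C(h)=(\mu-1)\operatorname{leak}_{A,C}(\{i\})-\mathbf 1_{i\in A}\,w_i\phi(h_i)+\sum_{j\in C}w_{ij}\phi(h_j-h_i).$$
Start from $C=V$ and $h=0$. In each round, set $h_i\leftarrow h_i+F_i^C(h)/D_i$ simultaneously for all $i\in C$. Then delete from $C$ the vertices with $h_i>n$.

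**Proposition 1.** *Let $\delta=(\mu/m-1)\min_iw_i$. After more than $(n+\mu)\sum_iD_i/\delta$ rounds, $C$ lies in $\operatorname{core}(A)$ and contains every set $\mu$-supported by $A$. If this set replaces the core in (3), Theorem 1(i) holds for all clusters with $\beta_k<1/\mu$.*

## 4 Analysis of Results

Table 1 lists the optimal constants.

| Condition | $\beta<1/2$ | $\beta<1/3$ | $\beta<1/4$ | $\beta<1/13$ |
|---|---|---|---|---|
| $\mathbb R^{12}$ | 1.359 | 1.177 | 1.109 | 1 |
| $SE(3)$, $\epsilon\to0$ | 1.309 | 1.134 | 1.069 | 1 |

Table 1: Minimax error divided by $\epsilon$, rounded.

**Comparison with [1].** Let $D_W=\operatorname{diag}(w_i)$, with good and outlier parts $D_W^g$ and $D_W^b$. Let $L_W$ be the graph Laplacian. Let $L_W^{g,\mathrm{ol}}$ and $L_W^{b,\mathrm{ol}}$ be the Laplacians of the between-cluster edges at good and outlier vertices, respectively. Theorem 1 of [1] assumes
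$$\|(D_W+L_W)^{-1/2}\|_1^2\,\max\Big\{\big\|\tfrac1{c_1}D_W^g+2L_W^{g,\mathrm{ol}}\big\|_1,\ \big\|D_W^b+2L_W^{b,\mathrm{ol}}\big\|_1\Big\}\le\theta:=\frac c{2+c}. \tag{5}$$
Here $0<c<1$, and $\|\cdot\|_1$ is the largest absolute row sum.

**Proposition 2.** *Condition (5) implies $\beta\le\theta<1/3$ and $c_1\ge1/\theta>3$. It also implies that no vertex of maximum weight is an outlier.*

So whenever the theorem of [1] applies, ours applies with $m=3$ and lowers the constant from above $3$ to $\sqrt{18/13}$. Our hypothesis is strictly weaker. For example, take one connected cluster with unit vertex weights and edge weights at least $n$. Then (5) allows no outliers, while $\beta<1/2$ allows any strict minority.

**Truncated IRLS misses the threshold.** The procedure of [1] solves weighted least squares and, after step $s$, keeps the vertex and edge terms with residual at most $c_0c^s$. Start it with all terms kept. Fix any $c_0$, $c$ and $s\ge1$, and put $\sigma=c_0c^{s+1/2}$.

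Consider a three-vertex path with vertex weights $(1+2\xi,\xi,1)$, edge weights $Q$, inputs $(-\sigma,0,\sigma)$ on a line, and true value $-\sigma$. For small $\xi>0$ and large $Q$, we have $\epsilon=0$ and $\beta<1/2$, and the least squares solution is arbitrarily close to $0$. All terms are kept until the threshold falls from $\sigma/\sqrt c$ to $\sigma\sqrt c$. At that step both end inputs are dropped, and every later iterate is $0$. Our estimator recovers this instance exactly.

**The cost of unknown clusters.** At $\alpha=0.3$, the geometric median locates a single vector within $1.11\epsilon$ [9]. On graphs, in $\mathbb R^{12}$, no estimator achieves $1.17\epsilon$. The lower bound therefore cannot come from the single-vector problem.

## 5 Conclusions

The minimax error of robust synchronization is an explicit step function of the corruption bound. Our optimality statement is a worst case over graphs, and a particular graph may allow a smaller error. The near-optimal algorithm is polynomial in $n$ but exponential in $d$, so it is not a practical method for $d=12$ as stated.

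## 6 Statement of Broader Impacts

This work is theoretical. Its guarantees depend on a corruption ratio that cannot in general be verified from the inputs, which matters in any safety-critical use of body tracking.

# Supplementary Material

## A Overview of Supplemental Material

Section B proves Theorem 1 and Corollary 1. Section C proves Proposition 1, and Section D proves Proposition 2.

## B Proof of Robust Recovery Condition

Section B.1 collects four lemmas, and Section B.2 combines them. We write $\kappa=\kappa_{m,d}$.

### B.1 Useful Lemmas

The first lemma justifies the support module.

**Lemma 1.** *Fix $A$. Started from any $C$ that contains all sets $m$-supported by $A$, the module ends at the largest such set.*

*Proof.* Let $C'\subseteq C$ be $m$-supported, and let $S$ minimize $\Phi_C$. Put $S_1=S\cap C'$ and $S_2=S\setminus C'$. Then
$$\operatorname{cap}(S)=\operatorname{cap}(S_1)+\operatorname{cap}(S_2)-2w(S_1,S_2),$$
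$$\operatorname{leak}_{A,C}(S_1)=\operatorname{leak}_{A,C'}(S_1)-w(S_1,C\setminus C')\le\operatorname{leak}_{A,C'}(S_1)-w(S_1,S_2).$$
Since leak is additive in $S$,
$$\Phi_C(S)\ge\Phi_{C'}(S_1)+\Phi_C(S_2)+(m-2)\,w(S_1,S_2).$$
If $S_1\neq\emptyset$, then $\Phi_{C'}(S_1)>0$, so $\Phi_C(S)>\Phi_C(S_2)$. This contradicts minimality. Hence no vertex of $C'$ is ever deleted.

At termination the only minimizer is $\emptyset$. Thus $\Phi_C(S)>0$ for every nonempty $S\subseteq C$, and $C$ is itself $m$-supported. $\square$

The second lemma says that competing explanations of a vertex share an input.

**Lemma 2.** *If $i\in\operatorname{core}(A_a)$ for $a=1,\dots,m$, then $A_1\cap\dots\cap A_m\ne\emptyset$. Consequently, any $m$ of the balls $B(z,r_i(z))$ contain a common input.*

*Proof.* Let $C_a=\operatorname{core}(A_a)$ and $S=\bigcap_aC_a$, which contains $i$. Every edge leaving $S$ ends outside some $C_a$. If $\bigcap_aA_a=\emptyset$, then every vertex of $S$ also lies outside some $A_a$. Together with (1), this gives the contradiction
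$$\operatorname{cap}(S)\le\sum_{a=1}^m\operatorname{leak}_{A_a,C_a}(S)<\operatorname{cap}(S).\qquad\square$$

The third lemma is the inflation bound (cf. [12, 13]). We include a proof of the form we need.

**Lemma 3.** *If any $m$ or fewer members of a family of balls $B(z_a,r_a)\subset\mathbb R^d$ intersect, then all the balls $B(z_a,\kappa r_a)$ have a common point.*

*Proof.* By compactness we may assume that the family is finite. If some $r_a=0$, then $z_a$ lies in every ball. Otherwise let
$$t=\min_x\max_a\|x-z_a\|/r_a,$$
and translate so that $x=0$ attains the minimum. We must show $t\le\kappa$, so assume $t>1$.

Call $a$ active if $\|z_a\|=tr_a$, and for such $a$ put $u_a=z_a/\|z_a\|$. The origin lies in the convex hull of the $u_a$, since otherwise some direction would decrease all active ratios. Let $\nu_j$ be the least norm of a convex combination of at most $j$ of the $u_a$. Carathéodory's theorem gives $\nu_{d+1}=0$.

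Put $\gamma=\sqrt{1-t^{-2}}$. Any $\ell$ or fewer active balls share a point $y$, and $y\ne0$ because $t>1$. For each of these balls,
$$2\langle y,z_a\rangle\ge\|y\|^2+\gamma^2\|z_a\|^2\ge2\gamma\|y\|\|z_a\|.$$
So $\langle y/\|y\|,u_a\rangle\ge\gamma$ for each of them, and therefore $\nu_\ell\ge\gamma$.

We claim that for $j\ge3$,
$$1-\nu_{j-1}^2\ge(1-\nu_j^2)\Big(1-\frac1{(j-1)^2}\Big). \tag{6}$$
Let $p=\sum_a\lambda_au_a$ attain $\nu_j$. If fewer than $j$ coefficients are positive, then $\nu_{j-1}=\nu_j$ and (6) holds. Otherwise optimality gives $\langle u_a,p\rangle=\|p\|^2$ for all $j$ vectors used. Choose one of them with $\lambda_a\le1/j$. Then
$$p'=p+\frac{\lambda_a}{1-\lambda_a}(p-u_a)$$
is a convex combination of the other $j-1$. The vector $p-u_a$ is orthogonal to $p$ and has squared norm $1-\nu_j^2$. Thus $\|p'\|^2\le\nu_j^2+(1-\nu_j^2)/(j-1)^2$, which proves (6).

Iterating (6), we obtain
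$$t^{-2}\ge1-\nu_\ell^2\ge\prod_{j=\ell+1}^{d+1}\frac{j(j-2)}{(j-1)^2}=\frac{(d+1)(\ell-1)}{\ell d}=\kappa^{-2}.\qquad\square$$

The last lemma is a converse to Lemma 2: every finite configuration that Lemma 2 permits occurs on some tree.

**Lemma 4.** *Let $\alpha>1/(m+1)$. Let $z_1,\dots,z_q$ be points of a metric space, any $m$ or fewer of which lie in a ball of radius $\epsilon$. There is a rooted weighted tree with fixed inputs such that, for each $a$, these inputs fit the noise model with $\beta<\alpha$ and true root value $z_a$.*

*Proof.* If $q\le m$, use a single good vertex whose input is the center of a ball containing all the points. Otherwise put $H=q-m$.

*The tree.* The vertices are the sequences of at most $H$ distinct indices from $\{1,\dots,q\}$. The root is the empty sequence, and a child is obtained by appending one index. Let $N$ be the number of vertices, and let $T(p)$ be the set of indices not used in $p$. Fix $Q\ge1$.

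- An edge between depths $t$ and $t+1$ has weight $Q^{t+1}$.
- An internal vertex has weight $1$ and input $z_1$.
- A leaf $p$ has weight $Q^{H+1}$. Since $|T(p)|=m$, we can choose its input within $\epsilon$ of every $z_b$ with $b\in T(p)$.

*The $a$-th ground truth.* We give each vertex a label $\sigma(p)\in T(p)$, starting with label $a$ at the root. The child of $p$ obtained by appending $\sigma(p)$ receives any of its unused indices. All other children inherit $\sigma(p)$.

Set $v_p^{gt}=z_{\sigma(p)}$, and let the clusters be the connected components of constant label. All leaves are good. Declare all internal vertices to be outliers. Each internal vertex has exactly one child outside its cluster.

*The ratio.* Let $S$ be a nonempty subset of a cluster. Let $t$ be the greatest depth in $S$, and suppose $s$ vertices of $S$ have this depth.

- If $t<H$, then $\operatorname{cap}(S)$ includes their $s(q-t)\ge s(m+1)$ child edges, each of weight $Q^{t+1}$. Exactly $s$ of these edges leave the cluster.
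- If $t=H$, then $\operatorname{cap}(S)$ includes $s$ good vertex weights, each equal to $Q^{t+1}$.

In both cases $\operatorname{cap}(S)\ge Q^{t+1}$. There are at most $2N$ other terms in $\operatorname{cap}(S)$, each at most $Q^t$. Hence
$$\beta\le\frac1{m+1}+\frac{2N}{Q},$$
which is below $\alpha$ for large $Q$. $\square$

### B.2 Completing the Proof

**Part (i).** Lemmas 2 and 3 show that (4) is nonempty. Let $i\in V_k$ with $\beta_k<1/m$, and let $z\in\mathbb R^d$. The set $A=A(z,\epsilon+\|z-v_i^{gt}\|)$ contains $V_k^G$, so $\operatorname{leak}_{A,V_k}(S)\le\beta_k\operatorname{cap}(S)$ for all $S\subseteq V_k$. Thus $V_k$ is $m$-supported by $A$, and
$$r_i(z)\le\epsilon+\|z-v_i^{gt}\|. \tag{7}$$
Taking $z=v_i^{gt}$ in (4) and (7) proves (i).

**Part (ii).** Let $z_1,\dots,z_{d+1}$ form a regular simplex centered at $0$, with $\|z_a\|=R=\kappa\epsilon$. Then $\langle z_a,z_b\rangle=-R^2/d$ for $a\ne b$. The centroid $g$ of any $\ell$ vertices satisfies $\|g\|^2=R^2(d+1-\ell)/(\ell d)$. Each of those vertices has squared distance $R^2-\|g\|^2=\epsilon^2$ from $g$.

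Since $\alpha>1/(m+1)$, Lemma 4 gives $d+1$ instances with identical inputs and root values $z_a$. We may assume $\epsilon>0$. Every estimate $x$ satisfies
$$\frac1{d+1}\sum_a\|z_a-x\|\ge\frac1{d+1}\sum_a\Big\langle z_a-x,\frac{z_a}R\Big\rangle=R.$$
Taking expectations, one of the instances has expected error at least $R$.

For the last assertion, take one cluster of two vertices with $w_1=w_2=w_{12}=1$. Either input can be the true value while the other is an outlier. Both instances have $\beta=1/2$ and $\epsilon=0$, and the two inputs can be arbitrarily far apart.

**Part (iii).** For a fixed $z$, let $r$ decrease through the distances $\|v_j^{in}-z\|$. The cores shrink, so by Lemma 1 each computation can start from the previous core. Every minimum cut either deletes a vertex or confirms a core. Hence $2n$ cuts give $r_i(z)$ for all $i$.

Do this for each of the $n$ inputs. For vertex $i$, let $y$ be an input minimizing $r_i$, and put $\rho=r_i(y)$. Suppose $i\in V_k$ with $\beta_k<1/m$. Then $V_k$ has a good vertex, since otherwise $S=V_k$ would have ratio $1$. So (7) gives $\rho\le2\epsilon$. By Lemma 2 and (7), $B(y,\rho)$ meets $B(v_i^{gt},\epsilon)$. Therefore
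$$\|y-v_i^{gt}\|\le\rho+\epsilon\le3\epsilon, \tag{8}$$
which proves the second assertion.

For the first assertion, return $y$ if $\rho=0$. Otherwise take an $\eta\rho$-net $\mathcal N$ of $B(y,(1+1/\eta)\rho)$ that contains $y$ and has size $O_d(\eta^{-2d})$. Return any $x$ with
$$\|x-z\|\le\kappa\,r_i(z)+\eta\rho\qquad\text{for all }z\in\mathcal N .$$
By (i), this convex problem is feasible with slack $\eta\rho$. Over all vertices, computing the radii takes $O_d(\eta^{-2d}n^2)$ cuts.

If $\epsilon\le\rho/\eta$, then by (8) some $z\in\mathcal N$ lies within $\eta\rho\le2\eta\epsilon$ of $v_i^{gt}$. By (7),
$$\|x-v_i^{gt}\|\le\kappa(1+2\eta)\epsilon+4\eta\epsilon\le(\kappa+7\eta)\epsilon .$$
Otherwise $\rho<\eta\epsilon$. The constraint at $z=y$ and (8) then give
$$\|x-v_i^{gt}\|\le(\kappa+\eta+1)\rho+\epsilon\le(1+4\eta)\epsilon.\qquad\square$$

**Proof of Corollary 1.** Let $X$ be a metric space whose closed balls are compact. Call a finite set $Z\subset X$ *admissible* if any $m$ or fewer of its points lie in a ball of radius $\epsilon$. Let $R(X,\epsilon)\le2\epsilon$ be the supremum of the circumradii of admissible sets. By Lemma 4, the minimax error in $X$ is at least $R(X,\epsilon)$.

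Lemma 2 and (7) hold in any metric space. So $Z_i=\{z:r_i(z)\le\epsilon\}$ contains $v_i^{gt}$, and all its finite subsets are admissible. By compactness, some point is within $R(X,\epsilon)$ of all of $Z_i$. Returning it shows that the minimax error equals $R(X,\epsilon)$.

Lemma 3 and the regular simplex give $R(\mathbb R^6,\epsilon)=\kappa_{m,6}\epsilon$. Now $SE(3)$ is a closed six-dimensional submanifold of $\mathbb R^{12}$ whose isometries act transitively. In either space, an admissible set, its circumcenter and the centers witnessing admissibility all lie within $2\epsilon$ of one point of the set. Projection onto the tangent space identifies a neighborhood of a point of $SE(3)$ with a Euclidean ball of radius $3\epsilon$, changing distances by a factor $1+o(1)$. Transferring configurations in both directions gives $R(SE(3),\epsilon)=(1+o(1))R(\mathbb R^6,\epsilon)$. $\square$

## C Proof of Proposition 1

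We use two facts. First, shrinking $C$ can only increase $F_i^C(h)$ at a remaining vertex, because a term $w_{ij}\phi(h_j-h_i)\le w_{ij}$ is replaced by $(\mu-1)w_{ij}$. Second, $\phi$ is odd, so the edges inside a set $S\subseteq C$ cancel in a sum over $S$. Since $|\phi|\le1$, this gives
$$\sum_{i\in S}F_i^C(h)\ge(\mu-1)\operatorname{leak}_{A,C}(S)-w(S\cap A)-w(S,C\setminus S)=\mu\operatorname{leak}_{A,C}(S)-\operatorname{cap}(S). \tag{9}$$
Equality holds if $h_i\ge1$ and $h_i-h_j\ge1$ for all $i\in S$ and $j\in C\setminus S$.

*Heights increase.* We have $F^V(0)\ge0$. The map $h\mapsto(h_i+F_i^C(h)/D_i)_{i\in C}$ preserves coordinatewise order, because $\phi$ is nondecreasing and $1$-Lipschitz. Hence an update preserves the inequality $F^C(h)\ge0$. By the first fact, so does a deletion.

*Supported sets survive.* Let $C'\subseteq C$ be $\mu$-supported. Suppose an update lifts one of its vertices above height $n$. The number $0$ and the heights in $C'$ form at most $n+1$ nonnegative numbers, so two consecutive ones differ by more than $1$. Let $S$ consist of the vertices of $C'$ above this gap. The first fact and the equality case of (9) give
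$$0\le\sum_{i\in S}F_i^C(h)\le\sum_{i\in S}F_i^{C'}(h)=\mu\operatorname{leak}_{A,C'}(S)-\operatorname{cap}(S)<0,$$
a contradiction.

*The survivors lie in the core.* Since $F_i^C\le(\mu-1)D_i$, no height ever exceeds $n+\mu$. Each round increases $\sum_{i\in V}D_ih_i$ by $\sum_{i\in C}F_i^C(h)$. So some round within the stated number begins with $\sum_{i\in C}F_i^C(h)<\delta$. At that time, (9) and $F^C\ge0$ give, for every nonempty $S\subseteq C$,
$$\mu\operatorname{leak}_{A,C}(S)<\operatorname{cap}(S)+\delta\le\frac\mu m\operatorname{cap}(S).$$
Thus $C$ is $m$-supported and lies in $\operatorname{core}(A)$. Later rounds only shrink it.

Finally, the modified radii are at least $r_i(z)$, so (4) remains nonempty. If $\beta_k<1/\mu$, then $V_k$ is $\mu$-supported by every $A\supseteq V_k^G$. Hence (7) remains valid, and the error bound follows as before. $\square$

## D Proof of Proposition 2

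Let $\lambda>0$ be the smallest eigenvalue of $M=D_W+L_W$. The largest absolute row sum bounds the spectral radius, so $\|M^{-1/2}\|_1^2\ge1/\lambda$.

Let $b_i$ be the total weight of the between-cluster edges at $i$. Keeping only the diagonal entries in (5), we find
$$w_i/c_1+2b_i\le\theta\lambda\quad(i\text{ good}),\qquad w_i+2b_i\le\theta\lambda\quad(i\text{ an outlier}). \tag{10}$$
For $S\subseteq V_k$, the numerator in the definition of $\beta_k$ is therefore at most $\theta\lambda|S|$. The denominator is $\operatorname{cap}(S)=\mathbf 1_S^TM\mathbf 1_S\ge\lambda|S|$. Hence $\beta\le\theta$.

If $i$ has maximum weight, then $\lambda\le\mathbf 1^TM\mathbf 1/n=w(V)/n\le w_i$. Since $\theta<1$, (10) forces $i$ to be good. It then gives $w_i/c_1\le\theta w_i$, that is, $c_1\ge1/\theta$. $\square$
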